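\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\defi}{\triangleq}
\newcommand{\Tc}{\Theta_{\mathrm{cost}}}
\newcommand{\Ta}{\Theta_{\mathrm{all}}}

\begin{document}

\title{EV-Grad: The Exact Price of Oracle Selection\\ in the Convergence Rate of Mini-Batch SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
EE-Grad chooses among mini-batch gradient oracles of unknown variance, using $T$ queries per iteration of SGD. On strongly convex objectives, its guaranteed contraction factor exceeds that of the best oracle by a term of order $\ln T/T^2$. We determine how far this excess can be reduced. If the oracles do not change, it can be brought down to order $T^{-3}$. It cannot be brought down further, even with unlimited memory and infinitely many iterations. We find the exact constant on every instance with a unique best oracle, and show that it lies between two bounds that do not involve the gaps between the oracles. These statements follow from matching upper and lower bounds that hold for every number $K$ of iterations. Logarithmic bandit regret gives the right answer for $K\ll T\ln T$, and a loss linear in $K$ takes over afterwards. The upper bound is attained by a new selection rule, \emph{EV-Grad}, on all smooth strongly convex objectives.
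\end{abstract}

\section{Introduction}

A stochastic gradient can often be computed in several ways at the same cost, and it may not be known which is the most accurate. Donmez, Raginsky and Singer \cite{DRS} model this with $N$ mini-batch oracles, whose variance parameters $\sigma_1^2,\ldots,\sigma_N^2$ are set by an unknown cost-fidelity function. Their algorithm, EE-Grad, runs a bandit strategy for $T$ rounds inside each iteration of stochastic gradient descent (SGD) and averages the outputs. For strongly convex objectives and noise proportional to the gradient, their Theorem~2 bounds the factor by which the expected optimality gap contracts. The bound exceeds the one for the best oracle by a term of order $\ln T/T^2$.

The behavior of a single iteration is well understood. Neufeld et al.\ \cite{Neufeld} show that the excess variance of such an average is a bandit regret divided by $T^2$. The lower bounds of Lai and Robbins \cite{LR} and of Graves and Lai \cite{GL} therefore apply; see also \cite{CK} for Gaussian arms ranked by variance. However, EE-Grad discards its statistics after each iteration. If the cost function stays fixed for $K$ iterations, a bandit strategy could be run over all $KT$ rounds. This suggests an excess of order $\ln(KT)/(KT^2)$ per iteration, so that the convergence rate of the best oracle would be recovered as $K\to\infty$.

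In this paper, we show that this prediction holds only while $K\ll T\ln T$, and we find what replaces it. Let $\cR$ be the ratio between the worst-case mean squared error of a selection rule after $K$ iterations and that of the best oracle. When no relation among the variances is assumed, our result is that the best consistent rules have
\begin{equation}
\ln\cR=(1+o(1))\,\frac{\kappa}{T^2}\sum_{n:\,\sigma_n^2>\sigma_*^2}(\sigma_n^2-\sigma_*^2)
\sup_{0<s<\sigma_*^2}\frac{\ln(KT)+\kappa\,(K/T)(\sigma_*^2-s)}
{\mathrm{KL}\big(\mathcal N(0,\sigma_n^2)\,\|\,\mathcal N(0,s)\big)}
\label{eq:intro}
\end{equation}
as $T\to\infty$, however $K$ depends on $T$. Here $\sigma_*^2$ is the smallest variance, and $\kappa$ is an explicit function of the step size and the curvature. We also find the exact constant when the variances are known to come from an increasing cost function. In both cases the contraction factor stays above that of the best oracle, in the long run, by a term of order $\sigma_*^4/T^3$.

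The informal reason is that errors compound. Settling on a wrong oracle multiplies the expected error by $e^{\Theta(K/T)}$, so this mistake must have probability $e^{-\Theta(K/T)}$. Such confidence takes $\Theta(K/T)$ queries of inferior oracles, and each of them multiplies the error by $1+\Theta(T^{-2})$.

The closest precedent for this mechanism is the work of Fan and Glynn \cite{FG} and of Simchi-Levi, Zheng and Zhu \cite{SZZ}, who show that lighter tails of bandit regret require more exploration. Our problem differs in two ways. First, the required confidence is set by the dynamics and grows with the gap under the alternative hypothesis. The critical alternative is then no longer the nearest tie, and the usual inverse dependence on the gaps disappears. Second, the error of SGD is not a function of the query counts, because the noise that informs the rule also moves the iterate. We handle this by reweighting trajectories, a device familiar from risk-sensitive control \cite{HM}. To our knowledge, neither \eqref{eq:intro} nor the $T^{-3}$ term has appeared before.

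\section{Mini-Batch Oracles and the Price of Selection}
\label{sec:model}

Let $F:\mathbb R^d\to\mathbb R$ be $m$-strongly convex with an $L$-Lipschitz gradient and minimizer $\bw_*$. There are $N\ge2$ oracles. We write $v_n=\sigma_n^2$ and call $v=(v_1,\ldots,v_N)$ the \emph{profile}. A query of oracle $n$ at $\bw$ returns a vector $\bG$ with coordinates $G_i=\nabla F(\bw)_i(1+\xi_i)$. Conditionally on everything before the query,
\begin{equation}
\E[\xi_i]=0,\qquad \E[\xi_i^2]=v_n,\qquad \E[e^{\lambda\xi_i}]\le e^{\lambda^2v_n/2}\quad\text{for all }\lambda\in\mathbb R.
\label{eq:noise}
\end{equation}
This covers the noise model of \cite[Theorem 2]{DRS}. The coordinates need not be independent.

In \cite{DRS}, $v_n=1/(n\theta_n)$, where $\theta_n$ is the fidelity that the budget buys for each of $n$ gradients. The cost is strictly increasing in the fidelity, so $\theta_n$ is strictly decreasing. Conversely, every strictly decreasing positive sequence arises from some cost function. We let $\Theta$ be either of the classes
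\[
\Tc\defi\{v\in(0,\infty)^N: v_1<2v_2<\cdots<Nv_N\},\qquad \Ta\defi(0,\infty)^N .
\]
Both are open, and closed under positive scaling and under the coordinatewise minimum $\wedge$. For any profile $u$ we write $u_*=\min_nu_n$, and we call $u$ \emph{regular} if the minimum is attained only once. For the true regular profile $v$, the best oracle is $n_*$ and the gaps are $\Delta_n\defi v_n-v_*$. The profile stays fixed for $K$ iterations. A cost function that may change arbitrarily between iterations, which \cite{DRS} allows, corresponds to $K=1$.

A \emph{selection rule} picks an oracle $n_{k,t}$ in round $t\le T$ of iteration $k\le K$, and receives its output $\bG_{k,t}$ at $\bw_k$. The choice may be randomized, and may depend on all earlier outputs and on $K,T,m,L,\eta$. The update is that of \cite{DRS}:
\[
\bw_{k+1}=\bw_k-\frac{\eta}{T}\sum_{t=1}^T\bG_{k,t},\qquad 0<\eta<2/L.
\]
Put $h=m$ if $\eta<2/(m+L)$, and $h=L$ otherwise. We assume $\eta h\ne1$, which excludes only the case $m=L=1/\eta$. Define
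\[
a\defi(1-\eta h)^2,\qquad \kappa\defi\frac{\eta^2h^2}{a},\qquad
\tau(s)\defi a+\frac{\eta^2h^2s}{T},\qquad \tau_*\defi\tau(v_*).
\]
By Lemma~\ref{lem:step}, for large $T$ the exact worst-case contraction factor of SGD with the best oracle is $\tau_*$. It is at most the benchmark $\tau^{\mathrm o}=1-2m\eta+mL\eta^2(1+v_*/T)$ of \cite{DRS}, with equality when $m=L$. We measure a rule by
\[
\cR(v)\defi\sup\frac{\E\|\bw_{K+1}-\bw_*\|^2}{\tau_*^K\,\|\bw_1-\bw_*\|^2}\ \ge1,
\]
where the supremum is over $F$, over $\bw_1\ne\bw_*$, and over noise satisfying \eqref{eq:noise}.

Throughout, $T\to\infty$ and $K=K(T)\ge1$ is arbitrary. Positive constants $c,C$ and the symbols $O,o$ may depend on $N,d,m,L,\eta$ and on the profiles under discussion. They never depend on $F$, $\bw_1$ or the noise law. We set
\[
\ell\defi\ln(KT),\qquad \mu\defi\kappa K/T,\qquad \Lambda\defi\ln T+K/T,
\]
so that $c\Lambda\le\ell+\mu\le C\Lambda$ and $\Lambda=o(KT)$.

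A rule that always uses the same oracle is perfect on some profiles, so an instance-wise lower bound needs a hypothesis. We call a rule \emph{consistent at $u$} if
\begin{equation}
\cR(u)\le1+T^{-2}e^{o(\Lambda)}.
\label{eq:consistent}
\end{equation}
For $K=1$ this is the usual requirement of regret $T^{o(1)}$. For $K\gg T\ln T$ it asks only that the contraction factor $\tau(u_*)\cR(u)^{1/K}$ be $\tau(u_*)+o(1/T)$. Every rule achieves $\tau(u_*)+O(1/T)$.

Finally, let $\psi(r)=(r-1-\ln r)/2$ for $r\ge1$, and $\psi(r)=0$ for $r<1$. The \emph{alternatives} to $v$ form the set
\[
\cA(v)\defi\{u\in\Theta:\ u\le v,\ u_{n_*}=v_*,\ u_*<v_*\}.
\]
Our bounds are stated in terms of the linear program
\begin{equation}
\Phi(v;\ell,\mu)\defi\min_{x\ge0}\bigg\{\sum_{n\ne n_*}\Delta_nx_n:\
\sum_{n\ne n_*}x_n\psi\Big(\frac{v_n}{u_n}\Big)\ge\ell+\mu(v_*-u_*)\ \text{ for all }u\in\cA(v)\bigg\}.
\label{eq:LP}
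\end{equation}
For $\mu=0$ this is a program of the Graves--Lai type. Lemma~\ref{lem:LP} shows that its value is of order $\Lambda$, and that for $\Ta$ it equals the sum in \eqref{eq:intro}.

\section{The EV-Grad Algorithm}

EV-Grad \emph{estimates} the profile with a short pilot and then \emph{verifies} the apparent best oracle. If the verification fails, it falls back on uniform sampling. This architecture is classical \cite{KS,LS}. Two ingredients are specific to our problem: the evidence demanded against an alternative grows with the damage it would cause, and variances are measured relative to an unknown, changing gradient. For large $T$, put
\[
\delta=\frac1{\ln\ln T},\quad p=\lceil\delta^{-8}\rceil,\quad s_0=\lceil\delta^{9}\Lambda\rceil,\quad
s_1=\lceil\delta^{-5}\Lambda\rceil,\quad S=N(s_0+2s_1)(2p+1).
\]
Divide the rounds of each iteration into fixed blocks of lengths between $p+1$ and $2p+1$.

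A \emph{probe of oracle $n$ with carrier $b$} occupies one block. All rounds but the last go to oracle $b$. Let $\hat\bg$ be the average of their outputs, and let $i$ maximize $|\hat g_i|$. The last round goes to oracle $n$ and returns $\bG$. The \emph{score} of the probe is
\[
Y=\min\big\{(G_i/\hat g_i-1)^2,\ 1/\delta\big\},
\]
with $Y=0$ if $\hat\bg=0$. When the carrier is the best oracle, a probe wastes at most one round.

Given estimates $\hat v$ with smallest coordinate $\hat v_b$, a \emph{plan} is an integer vector $(x_n)_{n\ne b}$ with $s_0\le x_n\le\Lambda/\sqrt\delta$ such that
\begin{equation}
\sum_{n\ne b}x_n\psi\Big(\frac{\hat v_n-2\delta}{u_n}\Big)\ge\ell+\mu(u_b-u_*)+\delta\Lambda
\label{eq:plan}
\end{equation}
for every $u\in\Theta$ with $|u_b-\hat v_b|\le3\delta$ and $u_*<u_b$.

\begin{algorithm}[H]
\caption{EV-Grad}
\begin{algorithmic}[0]
\State {\bf Input:} $N,K,T,\kappa$ and the class $\Theta$.
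\State {\bf Pilot:} Probe each oracle $s_0$ times with carrier $1$. Let $\hat v_n$ be the average scores and $b\in\arg\min_n\hat v_n$.
\State {\bf Planning:} Take a plan that minimizes $\sum_{n\ne b}(\hat v_n-\hat v_b)x_n$. If no plan exists, go to Fallback.
\State {\bf Waiting:} If $S>T$, give any remaining rounds of the current iteration to $b$.
\State {\bf Verification:} With carrier $b$, make $x_n$ probes of each $n\ne b$ and $s_1$ probes of $b$. Let $\bar Y_n$ be the new average scores.
\State {\bf Test:} If $|\bar Y_b-\hat v_b|\le2\delta$ and $\bar Y_n\ge\hat v_n-2\delta$ for all $n\ne b$, commit to $b$. Otherwise go to Fallback.
\State {\bf Fallback:} Probe each oracle $s_1$ times with carrier $1$. Commit to one with the smallest new average.
\end{algorithmic}
\end{algorithm}

To commit to an oracle is to use it in all remaining rounds. The SGD update is made after every $T$ rounds, whatever the stage. Unlike EE-Grad, the rule needs no prior bound on the variances or on the gradient.

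\section{EV-Grad Performance Guarantees and a Matching Lower Bound}

We first bound the loss of EV-Grad, and then show that no consistent rule does better on any regular profile.

\begin{theorem}
\label{thm:upper}
For every regular $v\in\Theta$ and every $K=K(T)$, EV-Grad satisfies
\[
\ln\cR(v)\le(1+o(1))\,\frac{\kappa}{T^2}\,\Phi(v;\ell,\mu).
\]
In particular, it is consistent at every regular profile.
\end{theorem}

\begin{proof}
We bound the probabilities of failure, separate the planned exploration from the rest, and show that the rest is negligible even when weighted by the error.

The rule commits within $2S=O(\delta^{-13}\Lambda)=o(KT)$ rounds, hence within the first $k_0=\lceil2S/T\rceil$ iterations. Since $\delta\ge1/\ln\Lambda$, for every fixed $r$ we have
\begin{equation}
k_0+\ln S=o(\delta^r\Lambda).
\label{eq:small}
\end{equation}
If an iterate equals $\bw_*$, so do all later ones. For the analysis, we replace every score of oracle $n$ from then on by the constant $v_n$, which changes no iterate. Let $\bar Y$ be the average of $s$ successive scores of oracle $n$. By Lemma~\ref{lem:probe}, conditionally on the history before these probes and for every $y\in\mathbb R$,
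\begin{align}
\Pr(|\bar Y-v_n|>\delta)&\le2\exp(-s\delta^4/2),\label{eq:hoeffding}\\
\Pr(\bar Y\ge y)&\le\exp\big(-s\psi(y/v_n)+Cs\delta^2\big).\label{eq:chernoff}
\end{align}

\emph{Failure probabilities.} Let $\mathcal E$ be the event $\max_n|\hat v_n-v_n|\le\delta$. On $\mathcal E$, Lemma~\ref{lem:plan} shows that $b=n_*$ and that a plan exists. The test is then passed whenever all verification averages are within $\delta$ of the true variances. Let $\mathcal B$ be the event that $\mathcal E$ fails or that Fallback is entered. By \eqref{eq:hoeffding},
\begin{equation}
\Pr(\mathcal B)\le4N\exp(-\delta^{13}\Lambda/2).
\label{eq:bad}
\end{equation}

For $n\ne n_*$, let $\mathcal C_n$ be the event of committing to $n$. We claim that, for large $T$,
\begin{equation}
\Pr(\mathcal C_n)\le\exp(-\ell-\mu\Delta_n-\delta\Lambda/2).
\label{eq:wrong}
\end{equation}
By \eqref{eq:hoeffding}, Fallback selects $n$ with probability at most $2Ne^{-\Lambda/(2\delta)}$. Otherwise $b=n$ and the test is passed. Condition on the pilot. If $|v_b-\hat v_b|>3\delta$, passing requires $|\bar Y_b-v_b|>\delta$, which has probability at most $2e^{-\Lambda/(2\delta)}$. If $|v_b-\hat v_b|\le3\delta$, then \eqref{eq:plan} holds with $u=v$. We apply \eqref{eq:chernoff} to the oracles other than $b$ in turn. Each gets at most $\Lambda/\sqrt\delta$ probes, so the test is passed with probability at most
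\[
\exp\big(-\ell-\mu\Delta_n-\delta\Lambda+C\delta^{3/2}\Lambda\big).
\]
Since $\ell+\mu\Delta_n=O(\Lambda)$, these three bounds give \eqref{eq:wrong}.

\emph{Planned exploration.} Let $R_k=\sum_t\Delta_{n_{k,t}}$, and write $R_k=R_k'+R_k''$. Here $R_k'$ collects the pilot rounds and, on $\mathcal E$ only, the verification rounds. The pilot has $O(s_0p)=O(\delta\Lambda)$ rounds, so Lemma~\ref{lem:plan} gives
\[
\sum_kR_k'\le\bar R\defi\Phi(v;\ell,\mu)+C\sqrt\delta\,\Lambda .
\]
Let $\E_k$ denote expectation given the history at the start of iteration $k$, and put $r_k=\E_kR_k'$. Then $\sum_kr_k\le\bar R$ almost surely. Indeed, if $S\le T$, only $R_1'$ can be nonzero. If $S>T$, the pilot schedule is deterministic and the verification schedule is fixed before its first iteration starts, so $r_k=R_k'$.

Put $X_k=\|\bw_k-\bw_*\|^2/(\tau_*^{k-1}\|\bw_1-\bw_*\|^2)$ and $\varepsilon=\kappa/T^2$. Lemma~\ref{lem:step} gives
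\[
\E_kX_{k+1}\le e^{\varepsilon r_k}X_k+\varepsilon X_k\E_kR_k''.
\]
Multiplying by $\exp(-\varepsilon\sum_{j\le k}r_j)$, taking expectations and summing over $k$, we obtain
\begin{equation}
\E X_{K+1}\le e^{\varepsilon\bar R}\Big(1+\varepsilon\sum_{k=1}^K\E[X_kR_k'']\Big).
\label{eq:split}
\end{equation}

\emph{The remaining rounds.} Let $q=\delta^{-2}$, and let $\bar\xi_{k,i}$ be the average of the $T$ noise variables in coordinate $i$ of iteration $k$. Then
\[
\|\bw_{k+1}-\bw_*\|\le\big(1+\eta L+\eta L\max_i|\bar\xi_{k,i}|\big)\|\bw_k-\bw_*\|.
\]
By \eqref{eq:noise}, $\bar\xi_{k,i}$ is conditionally sub-Gaussian with parameter $O(1/T)$, so its conditional $L^{2q}$ norm is $O(\sqrt{q/T})=o(1)$. Hence $\E_kX_{k+1}^q\le C^qX_k^q$. By H\"older's inequality, for every event $\mathcal D$,
\begin{equation}
\E[X_k\one_{\mathcal D}]\le C^{k_0}\Pr(\mathcal D)^{1-\delta^2},\qquad k\le k_0+1.
\label{eq:holder}
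\end{equation}

Rounds before the commitment are among the first $2S$, and they contribute to $R_k''$ only on $\mathcal B$. Their share of the sum in \eqref{eq:split} is at most $O(S)\,C^{k_0}\Pr(\mathcal B)^{1/2}$. This is $o(1)$ by \eqref{eq:small} and \eqref{eq:bad}.

Rounds after a commitment to $n\ne n_*$ contribute at most $T\Delta_n\one_{\mathcal C_n}$ to $R_k''$. The event $\mathcal C_n$ is determined by the first $k_0$ iterations. By Lemma~\ref{lem:step}, each later iteration multiplies $\E[X_k\one_{\mathcal C_n}]$ by at most $1+\varepsilon T\Delta_n$. Since $\varepsilon TK=\mu$ and $KT=e^\ell$, the share of these rounds is at most
\[
KT\Delta_n\,e^{\mu\Delta_n}C^{k_0}\Pr(\mathcal C_n)^{1-\delta^2}
\le\Delta_n\exp\big(O(k_0)+O(\delta^2\Lambda)-\delta\Lambda/2\big)=o(1),
\]
where we used \eqref{eq:holder}, \eqref{eq:wrong} and \eqref{eq:small}.

Thus \eqref{eq:split} gives $\ln\cR(v)\le\varepsilon(\bar R+o(1))$. The bound follows because $\Phi(v;\ell,\mu)\ge c\Lambda$. Finally, $\ln\cR(v)=O(\Lambda/T^2)$ and $\cR-1\le\cR\ln\cR$ give \eqref{eq:consistent}.
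\end{proof}

\begin{theorem}
\label{thm:lower}
Let $v\in\Theta$ be regular and let $K=K(T)$ be arbitrary. Suppose that a selection rule is consistent at every regular profile in $\Theta$, or merely at every profile in a dense subset of $\cA(v)$. Then
\[
\ln\cR(v)\ge(1-o(1))\,\frac{\kappa}{T^2}\,\Phi(v;\ell,\mu).
\]
This remains true if the supremum defining $\cR$ is restricted to Gaussian noise, the objective $F(\bw)=h\|\bw\|^2/2$ and the starting point $(1,0,\ldots,0)^T$, all known to the rule.
\end{theorem}

\begin{proof}
We construct a law $Q$ that favors trajectories with a large error. We then show that the loss at $v$ is at least the cost of the exploration done under $Q$, and that consistency at the alternatives forces this exploration to satisfy the constraints of \eqref{eq:LP}. Regular profiles are dense in $\cA(v)$, since one smallest coordinate can always be lowered slightly. It is therefore enough to work under the second hypothesis.

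\emph{The reweighted law.} On the stated problem only the first coordinate moves. Index the rounds by $j=(k,t)$, and let $\xi_j\sim\mathcal N(0,v_{n_j})$ be the noise in that coordinate. The final squared error is
\[
W=\prod_{k=1}^Ky_{k,T}^2,\qquad y_{k,t}\defi1-\eta h-\frac{\eta h}{T}\sum_{s\le t}\xi_{k,s}.
\]
Let $P_v$ be the law of the history $(n_j,\xi_j)_j$, and let $\mathcal F_j$ be generated by $n_j$ and the earlier rounds. Put $\omega=\eta^2h^2/T^2$ and
\[
M_{k,t}\defi y_{k,t}^2+\omega(T-t)v_*,\qquad M_j^-\defi M_{k,t-1},\qquad M_j^+\defi M_{k,t}.
\]
Then $M_{k,0}=\tau_*$, $M_{k,T}=y_{k,T}^2$, $M_j^-\ge\omega v_*$, and
\begin{equation}
M_j^+=M_j^-+\omega\Delta_{n_j}-\frac{2\eta h}{T}\,y_{k,t-1}\xi_j+\omega(\xi_j^2-v_{n_j}).
\label{eq:increment}
\end{equation}
So $D_j\defi M_j^+/(M_j^-+\omega\Delta_{n_j})$ has mean one given $\mathcal F_j$, and $dQ=\prod_jD_j\,dP_v$ defines a probability law. Under $Q$, the conditional law of $\xi_j$ has density $D_j$ with respect to $\mathcal N(0,v_{n_j})$. The product of the ratios $M_j^+/M_j^-$ telescopes within each iteration, which gives
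\begin{equation}
\frac{W}{\tau(v_*)^K}=\frac{dQ}{dP_v}\,\Pi_v,\qquad
\Pi_v\defi\prod_j\Big(1+\frac{\omega\Delta_{n_j}}{M_j^-}\Big)\ge1 .
\label{eq:identity}
\end{equation}

Call round $j=(k,t)$ \emph{typical} if $|y_{k,t-1}-(1-\eta h)|\le T^{-1/4}$. In typical rounds $M_j^-=a+o(1)$, uniformly. From $M_j^+\le2M_j^-+2\omega\xi_j^2$ and from \eqref{eq:increment},
\begin{equation}
D_j\le2+2\xi_j^2/v_*\ \text{ in every round},\qquad
|D_j-1|\le C(1+\xi_j^2)/T\ \text{ in typical rounds}.
\label{eq:density}
\end{equation}

Let $U$ be the number of atypical rounds. Given the history at the start of iteration $k$, the density of $Q$ with respect to $P_v$ on its first $t$ rounds is at most $M_{k,t}/\tau_*$. Under $P_v$, the variable $y_{k,t}-y_{k,0}$ is conditionally sub-Gaussian with parameter $O(1/T)$. This density thus has a bounded second moment, and each round is atypical with conditional $P_v$-probability at most $2e^{-c\sqrt T}$. The Cauchy--Schwarz inequality gives
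\begin{equation}
\E_QU\le CKTe^{-c\sqrt T}=o(\Lambda).
\label{eq:atypical}
\end{equation}

\emph{The cost of exploration.} Let $\gamma(n)$ be the total number of queries of oracle $n$. We apply Jensen's inequality to \eqref{eq:identity} and keep only the typical rounds. Since $\omega/a=\kappa/T^2$, we obtain
\begin{equation}
\ln\cR(v)\ge\ln\E_Q\Pi_v\ge\E_Q\ln\Pi_v
\ge(1-o(1))\frac{\kappa}{T^2}\Big(\sum_n\Delta_n\E_Q\gamma(n)-o(\Lambda)\Big).
\label{eq:cost}
\end{equation}
It suffices to prove the theorem along a further subsequence of any given subsequence. If $\E_Q\gamma(n)/\Lambda\to\infty$ for some $n\ne n_*$, then \eqref{eq:cost} is enough, because $\Phi(v;\ell,\mu)=O(\Lambda)$. We may therefore assume that
\[
\E_Q\gamma(n)/\Lambda\to x_n<\infty\quad(n\ne n_*),\qquad(\ell,\mu)/\Lambda\to(\ell_0,\mu_0)\ne(0,0).
\]

\emph{The evidence required.} Fix $u\in\cA(v)$ at which the rule is consistent. The log-likelihood ratio is
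\[
Z\defi\ln\frac{dP_v}{dP_u}=\sum_jz_j,\qquad
z_j=\frac{\xi_j^2}{2}\Big(\frac1{u_{n_j}}-\frac1{v_{n_j}}\Big)-\frac12\ln\frac{v_{n_j}}{u_{n_j}}.
\]
Define $\Pi_u$ as in \eqref{eq:identity}, with $u$ in place of $v$ throughout. That identity for $u$ shows that $W/(\tau(u_*)^K\Pi_u)$ has mean one under $P_u$. Hence
\begin{align}
\cR(u)-1&\ge\E_{P_u}\Big[\frac{W}{\tau(u_*)^K}\Big(1-\frac1{\Pi_u}\Big)\Big]\nonumber\\
&=\Big(\frac{\tau(v_*)}{\tau(u_*)}\Big)^K\E_Q\Big[e^{-Z}\,\Pi_v\Big(1-\frac1{\Pi_u}\Big)\Big],
\label{eq:change}
\end{align}
where in \eqref{eq:change} we changed measure to $P_v$ and then used \eqref{eq:identity}. The prefactor equals $\exp(\mu(v_*-u_*)+O(K/T^2))$.

Let $A$ be the event that at least $KT/2$ rounds are typical and use $n_*$. By \eqref{eq:atypical}, $\Lambda=o(KT)$ and Markov's inequality, $Q(A)\to1$. Under $u$, oracle $n_*$ has gap $v_*-u_*>0$. So on $A$ we have $\Pi_u\ge1+cK/T$, and
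\[
1-\frac1{\Pi_u}\ge c\min\{1,K/T\}=\frac{c\,T^{-2}e^{\ell}}{\max\{1,K/T\}}\ge T^{-2}e^{\ell-o(\Lambda)}.
\]
Put $H=\ell+\mu(v_*-u_*)$. Combining this bound with \eqref{eq:change}, $\Pi_v\ge1$ and \eqref{eq:consistent} yields
\[
\E_Q[e^{-Z}\one_A]\le e^{-H+o(\Lambda)}.
\]
It follows that $Q(Z\le H-\zeta\Lambda)\to0$ for each fixed $\zeta>0$. Since $H=O(\Lambda)$,
\begin{equation}
\E_Q\max\{Z,0\}\ge H-o(\Lambda).
\label{eq:needed}
\end{equation}

\emph{The evidence available.} We have $z_j=0$ when $n_j=n_*$. In the other rounds, \eqref{eq:density} gives $\E_Q[z_j^2\mid\mathcal F_j]\le C$. If such a round is typical, it also gives $\E_Q[z_j\mid\mathcal F_j]\le\psi(v_{n_j}/u_{n_j})+C/T$. The martingale $\sum_j(z_j-\E_Q[z_j\mid\mathcal F_j])$ has second moment $O(\Lambda)$, and so
\begin{equation}
\E_Q\max\{Z,0\}\le\sum_{n\ne n_*}\Big(\psi\Big(\frac{v_n}{u_n}\Big)+\frac CT\Big)\E_Q\gamma(n)+C\,\E_QU+O(\sqrt\Lambda).
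\label{eq:available}
\end{equation}
Dividing \eqref{eq:needed} and \eqref{eq:available} by $\Lambda$ and passing to the limit gives
\[
\sum_{n\ne n_*}x_n\psi(v_n/u_n)\ge\ell_0+\mu_0(v_*-u_*).
\]
By continuity in $u$, this holds on all of $\cA(v)$. Hence $\sum_{n\ne n_*}\Delta_nx_n\ge\Phi(v;\ell_0,\mu_0)$. By Lemma~\ref{lem:LP}, the right side is positive and is the limit of $\Phi(v;\ell,\mu)/\Lambda$. Substituting in \eqref{eq:cost} completes the proof.
\end{proof}

By the continuity and homogeneity of $\Phi$, the common value of the two bounds is asymptotic to
\begin{equation}
\kappa\,\Phi(v;1,0)\,\frac{\ln(KT)}{T^2}\quad\text{if }\frac{K}{T\ln T}\to0,
\qquad
\kappa^2\,\Phi(v;0,1)\,\frac{K}{T^3}\quad\text{if }\frac{K}{T\ln T}\to\infty.
\label{eq:regimes}
\end{equation}
For $K=1$ this agrees with classical bandit theory, so the order $\ln T/T^2$ in \cite{DRS} is correct for a single iteration.

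\section{The Best Rate of Convergence Under Strongly Convex Objectives}

We now fix $T$ first and let the number of iterations grow, which gives a rule unlimited time to learn. For a rule that runs indefinitely, define the rate of convergence of the expected optimality gap by
\[
\rho_T(v)\defi\limsup_{K\to\infty}\ \sup\Big(\frac{\E F(\bw_{K+1})-F(\bw_*)}{F(\bw_1)-F(\bw_*)}\Big)^{1/K},
\]
with the same supremum as before. The gap at $\bw$ lies between $m/2$ and $L/2$ times $\|\bw-\bw_*\|^2$. Hence $\rho_T(v)=\tau_*\limsup_K\cR(v)^{1/K}$, and the best oracle has rate $\tau_*$.

\begin{theorem}
\label{thm:rate}
For a regular $v\in\Theta$, let
\[
\rho_T^\star(v)\defi(1-\eta h)^2+\frac{\eta^2h^2v_*}{T}+\frac{\eta^4h^4}{(1-\eta h)^2}\,\frac{\Phi(v;0,1)}{T^3}.
\]
\begin{enumerate}
\item[(a)] EV-Grad, restarted every $T^2$ iterations, has $\rho_T(v)\le\rho_T^\star(v)+o(T^{-3})$ at every regular $v\in\Theta$.
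\item[(b)] Suppose that a rule has $\rho_T(u)\le\tau(u_*)+o(1/T)$ at every regular $u\in\Theta$. Then it has $\rho_T(v)\ge\rho_T^\star(v)-o(T^{-3})$ at every regular $v\in\Theta$.
\item[(c)] Whatever the gaps, $v_*^2/2\le\Phi(v;0,1)\le(N-1)v_*^2$. For $\Theta=\Ta$, the lower bound improves to $(N-1)v_*^2/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
First note that
\begin{equation}
\tau_*\exp\big((1+o(1))\kappa^2\Phi(v;0,1)/T^3\big)=\rho_T^\star(v)+o(T^{-3}),
\label{eq:convert}
\end{equation}
since $\tau_*\to a$ and $a\kappa^2=\eta^4h^4/a$.

For (a), apply Theorem~\ref{thm:upper} with $K=T^2$ to each run, conditionally on the earlier runs. This is allowed because the bound is uniform over starting points and noise laws. For fixed $T$, an unfinished run changes the expected error by at most a bounded factor, by Lemma~\ref{lem:step}. The claim follows from \eqref{eq:regimes} and \eqref{eq:convert}.

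For (b), let $u^{(1)},u^{(2)},\ldots$ be regular profiles that are dense in $\cA(v)$. Choose $K=K(T)\ge T^2$ so large that
\[
\tau(u_*)\cR(u)^{1/K}\le\rho_T(u)+T^{-4}\qquad\text{for }u=v,u^{(1)},\ldots,u^{(T)}.
\]
For each fixed $i$, the hypothesis gives $\ln\cR(u^{(i)})=o(K/T)$. Since $\ln T=o(\Lambda)$, the rule is consistent at $u^{(i)}$. Theorem~\ref{thm:lower}, \eqref{eq:regimes} and \eqref{eq:convert} now give $\rho_T(v)+T^{-4}\ge\rho_T^\star(v)-o(T^{-3})$.

Part (c) is proved in Lemma~\ref{lem:LP}.
\end{proof}

When $m=L$, the first two terms of $\rho_T^\star$ are exactly the benchmark $\tau^{\mathrm o}$ of \cite{DRS}. Thus a rule that gets the $1/T$ term of this benchmark right on all regular profiles must miss the benchmark at order $T^{-3}$ on every one of them.

\section{Numerical Example}

We evaluate the constants for the parameters of \cite[Section 6]{DRS}: $m=L=1$, $\eta=0.85$ and $v=(50,26,16.7)$. Since $3v_3<2v_2$, we take $\Theta=\Ta$. Formula \eqref{eq:closed} gives
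\[
\Phi(v;1,0)\approx74.2+162.9\approx237,\qquad\Phi(v;0,1)\approx188+225=413.
\]
The leading term of the smallest excess in the contraction factor is therefore about $171\ln T/T^2$ for a single iteration, and about $9.6\times10^3/T^3$ in the long run. These are values of the asymptotic formulas, not simulation results.

The example also shows how the critical alternatives move. For a single iteration, the suprema in \eqref{eq:closed} are approached as $s$ rises to $16.7$, where an inferior oracle ties with the best one. In the long run, they are attained near $s=10.6$ for the first oracle and $s=12.7$ for the second.

\section{Discussion}

We determined the leading term of the loss caused by not knowing the best mini-batch oracle, for every regular profile and every horizon. When the cost function persists, the excess of order $\ln T/T^2$ in the guarantee for EE-Grad can be reduced by a factor of order $T\ln T$. The term of order $T^{-3}$ that remains cannot be removed.

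The results concern the update of \cite{DRS}, with a constant step size and an unweighted average. They are statements about expected error, which is sensitive to rare trajectories, and they imply no loss in almost-sure rates. The constants are worst cases over starting points and noise laws. They may be smaller if many coordinates are guaranteed to carry independent noise. Finally, the limits are taken with the profile fixed, and the parameters of EV-Grad were chosen to keep the proof short. A version that performs well at moderate $T$ would need further work.

\appendix
\numberwithin{equation}{section}

\section{Contraction in One Iteration}

\begin{lemma}
\label{lem:step}
Let $R_k=\sum_t\Delta_{n_{k,t}}$. For large $T$, every selection rule satisfies
\[
\E_k\|\bw_{k+1}-\bw_*\|^2\le\Big(\tau_*+\frac{\eta^2h^2}{T^2}\E_kR_k\Big)\|\bw_k-\bw_*\|^2
\le\tau_*\Big(1+\frac{\kappa}{T^2}\E_kR_k\Big)\|\bw_k-\bw_*\|^2 .
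\]
The first inequality is an equality for $F(\bw)=h\|\bw\|^2/2$.
\end{lemma}

\begin{proof}
Let $\mathbf x=\bw_k-\bw_*$, $\bg=\nabla F(\bw_k)$ and $z=v_*/T+\E_kR_k/T^2=O(1/T)$. In each coordinate the noise variables are martingale differences, so
\[
\E_k\|\bw_{k+1}-\bw_*\|^2=\|\mathbf x\|^2-2\eta\,\bg^T\mathbf x+\eta^2(1+z)\|\bg\|^2 .
\]
This proves the equality case. In general, $\bg^T\mathbf x\ge(mL\|\mathbf x\|^2+\|\bg\|^2)/(m+L)$ by \cite[Theorem 2.1.12]{Nesterov}. The right side is therefore at most
\[
\Big(1-\frac{2\eta mL}{m+L}\Big)\|\mathbf x\|^2+\eta\Big(\eta(1+z)-\frac2{m+L}\Big)\|\bg\|^2 .
\]
The coefficient of $\|\bg\|^2$ is positive if $\eta\ge2/(m+L)$, and negative for large $T$ otherwise. Since $m\|\mathbf x\|\le\|\bg\|\le L\|\mathbf x\|$, the expression is largest at $\|\bg\|=h\|\mathbf x\|$, where it equals $(a+\eta^2h^2z)\|\mathbf x\|^2$. The second inequality follows from $\tau_*\ge a$.
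\end{proof}

\section{The Linear Program}

\begin{lemma}
\label{lem:LP}
Let $v\in\Theta$ be regular. The minimum in \eqref{eq:LP} is attained. As a function of $(\ell,\mu)\in[0,\infty)^2$, it is continuous, positively homogeneous, and between $c(\ell+\mu)$ and $C(\ell+\mu)$. Moreover,
\begin{equation}
\Phi(v;\ell,\mu)\le\sum_{n\ne n_*}\Delta_n\sup_{0<s<v_*}\frac{\ell+\mu(v_*-s)}{\psi(v_n/s)},
\label{eq:closed}
\end{equation}
with equality for $\Theta=\Ta$, and the bounds of Theorem~\ref{thm:rate}(c) hold.
\end{lemma}

\begin{proof}
Let $x_n$ be the supremum in \eqref{eq:closed}. It is $O(\ell+\mu)$, since $\psi(v_n/s)\ge\psi(v_n/v_*)>0$. This vector is feasible, because for any alternative $u$ a single term with $u_n=u_*$ already meets the constraint. This proves \eqref{eq:closed}. The feasible set is closed and the gaps are positive, so the minimum is attained.

If lowering $v_n$ alone to a value $s<v_*$ gives a profile in $\Theta$, then every feasible vector satisfies
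\begin{equation}
x_n\ge\frac{\ell+\mu(v_*-s)}{\psi(v_n/s)}.
\label{eq:single}
\end{equation}
For $\Ta$ this applies to all $n\ne n_*$ and all $s$, which gives equality in \eqref{eq:closed}. For $\Tc$ it applies to all $s\in(v_*/2,v_*)$, with $n=1$ if $n_*\ne1$ and with $n=2$ if $n_*=1$. In both cases $\Phi\ge c(\ell+\mu)$. By its definition, $\Phi$ is homogeneous, nondecreasing and subadditive in $(\ell,\mu)$. Together with the upper bound, this makes it Lipschitz continuous.

For $r\ge1$, the inequalities $1-1/r\le\ln r\le(r-1/r)/2$ give $(r-1)^2/(4r)\le\psi(r)\le(r-1)^2/(2r)$. Hence
\[
2f_n(s)\le\frac{\Delta_n(v_*-s)}{\psi(v_n/s)}\le4f_n(s),\qquad
f_n(s)\defi\frac{s\Delta_n\cdot v_n(v_*-s)}{(v_n-s)^2}.
\]
The two factors $s\Delta_n$ and $v_n(v_*-s)$ add up to $v_*(v_n-s)$. So $f_n(s)\le v_*^2/4$, with equality at $s=v_nv_*/(2v_n-v_*)$, which lies in $(v_*/2,v_*)$. The bounds of Theorem~\ref{thm:rate}(c) now follow from \eqref{eq:closed} and \eqref{eq:single}.
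\end{proof}

\section{Concentration of the Scores}

\begin{lemma}
\label{lem:probe}
For large $T$, the score $Y$ of a probe of oracle $n$, with any carrier, satisfies
\[
|\E Y-v_n|\le C\delta^2,\qquad
\E e^{\lambda Y}\le e^{C\delta^2}(1-2\lambda v_n)^{-1/2}\quad\text{for }0\le\lambda<\frac1{2v_n},
\]
conditionally on the history before its block. Consequently, \eqref{eq:hoeffding} and \eqref{eq:chernoff} hold.
\end{lemma}

\begin{proof}
The constant score $v_n$, used once $\bw_*$ is reached, satisfies both bounds. So assume that the current gradient $\bg$ is nonzero. Let $\mathcal G$ be the event that $|\hat g_j-g_j|\le\delta^3|g_j|$ for every coordinate $j$. The average $\hat\bg$ uses at least $p$ rounds, so \eqref{eq:noise} gives
\[
\Pr(\mathcal G^c)\le2d\,e^{-cp\delta^6}\le2d\,e^{-c/\delta^2}.
\]
The coordinate $i$ is selected before the last round. The noise $\xi$ in that coordinate and round therefore satisfies \eqref{eq:noise}. Put $Y_0=\min\{\xi^2,1/\delta\}$.

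On $\mathcal G$ we have $g_i\ne0$ and $G_i/\hat g_i-1=(\xi-\zeta)/(1+\zeta)$ for some $|\zeta|\le\delta^3$. If $|\xi|\ge2\delta^{-1/2}$, then $Y=Y_0=1/\delta$. Otherwise this ratio differs from $\xi$ by $O(\delta^{5/2})$, and the squares differ by $O(\delta^2)$. Thus $|Y-Y_0|\le C\delta^2$ on $\mathcal G$.

Next, $0\le v_n-\E Y_0\le\delta^2\E\xi^6\le C\delta^2$. With an independent standard normal variable $V$, \eqref{eq:noise} also gives
\[
\E e^{\lambda Y_0}\le\E e^{\lambda\xi^2}=\E e^{\sqrt{2\lambda}\,V\xi}\le\E e^{\lambda v_nV^2}=(1-2\lambda v_n)^{-1/2}.
\]
The event $\mathcal G^c$ contributes at most $\Pr(\mathcal G^c)/\delta$ to $\E|Y-Y_0|$, and at most $e^{\lambda/\delta}\Pr(\mathcal G^c)$ to $\E e^{\lambda Y}$. Both are $O(\delta^2)$, which proves the two bounds.

The scores lie in $[0,1/\delta]$, and their conditional means are within $\delta/2$ of $v_n$. The Azuma--Hoeffding inequality with deviation $\delta/2$ gives \eqref{eq:hoeffding}. For $y\le v_n$, \eqref{eq:chernoff} is trivial. For $y>v_n$, it follows from Chernoff's bound with $\lambda=(1/v_n-1/y)/2$.
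\end{proof}

\section{Cost of the Plan}

\begin{lemma}
\label{lem:plan}
Suppose that $\max_n|\hat v_n-v_n|\le\delta$ and that $T$ is large. Then $b=n_*$, a plan exists, and the selected plan satisfies
\[
\sum_{n\ne n_*}\Delta_nx_n\le\Phi(v;\ell,\mu)+C\sqrt\delta\,\Lambda .
\]
\end{lemma}

\begin{proof}
Since $v$ is regular and $\delta\to0$, we have $b=n_*$. Let $x^\circ$ solve \eqref{eq:LP}, so that $x_n^\circ=O(\Lambda)$, and put $x_n'=\lceil x_n^\circ+\sqrt\delta\Lambda\rceil$. These integers lie in the permitted range. We check \eqref{eq:plan}, with constants that do not depend on $u$.

Take $u\in\Theta$ with $|u_b-\hat v_b|\le3\delta$ and $u_*<u_b$. Put $\chi=v_*/u_b=1+O(\delta)$ and $u'=(\chi u)\wedge v$. Then $u'\in\cA(v)$ and
\[
v_*-u_*'=\chi(u_b-u_*)=u_b-u_*+O(\delta).
\]
Let $r_n=v_n/(\chi u_n)$ and $\hat r_n=(\hat v_n-2\delta)/u_n$. Then $\psi(v_n/u_n')=\psi(r_n)$ and $\hat r_n\ge(1-C\delta)r_n$. The function $\psi$ is nondecreasing and $1/2$-Lipschitz, and $r\le4\psi(r)+2$ for all $r$. Hence $\psi(\hat r_n)\ge(1-2C\delta)\psi(r_n)-C\delta$. The constraint of \eqref{eq:LP} at $u'$ now gives
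\[
\sum_{n\ne b}x_n^\circ\psi(\hat r_n)\ge\ell+\mu(u_b-u_*)-O(\delta\Lambda).
\]
Some $n\ne b$ has $u_n<u_b\le v_*+4\delta$, and for this $n$ we have $\hat r_n\ge(v_n-3\delta)/(v_*+4\delta)\ge1+c$. Replacing $x^\circ$ by $x'$ therefore adds at least $c\sqrt\delta\Lambda$ to the left side. This proves \eqref{eq:plan} for large $T$, so $x'$ is a plan.

Finally, $\hat v_n-\hat v_b=(1+O(\delta))\Delta_n$. The selected plan $x$ thus satisfies
\[
\sum_{n\ne n_*}\Delta_nx_n\le(1+O(\delta))\sum_{n\ne n_*}\Delta_nx_n'\le\Phi(v;\ell,\mu)+C\sqrt\delta\,\Lambda .\qedhere
\]
\end{proof}

\end{document}
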